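\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}

\title{A Short Convergence Proof\\ for the Riemannian Proximal Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Guan, Balasubramanian and Ma that the \textit{Riemannian Proximal Sampler} contracts the Kullback-Leibler divergence under a log-Sobolev inequality and a Ricci lower bound. The curvature-dependent rate is the same as theirs. Both steps of the sampler are controlled by one non-decreasing function of an exponent $p\in(0,1]$: its values near $0$ give the forward contraction, and its slope at $1$ gives the backward contraction. The proof needs no simultaneous heat flow, no time reversal, and no propagation of the log-Sobolev inequality. The original theorem ends with a clause asserting the exact Euclidean rate for small steps in negative curvature. We prove this clause with a constant factor in the step size, and show by an example on the hyperbolic plane that it is false without one.
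\end{abstract}

\section{Introduction}

Let $\pi^X\propto e^{-f}$ be a probability density on a Riemannian manifold $(M,g)$, from which we wish to draw samples. The proximal sampler of \citet{lee2021} does this in $\mathbb{R}^d$ by alternately adding Gaussian noise of variance $\eta$ and sampling from the resulting posterior. \citet{guan2025} extended it to manifolds, using Brownian motion as the noise. Their main theorem assumes that $\pi^X$ satisfies a log-Sobolev inequality (LSI) with constant $\alpha$ and that $\Ric\ge\kappa$. It shows that each iteration divides the Kullback-Leibler (KL) divergence to $\pi^X$ by at least $(1+\alpha\tau)^2$, where
\begin{equation}\label{eq:tau}
\tau:=\int_0^\eta e^{\kappa s}\,ds=
\begin{cases}(e^{\kappa\eta}-1)/\kappa,&\kappa\neq0,\\ \eta,&\kappa=0.\end{cases}
\end{equation}

Their proof adapts the Euclidean argument of \citet{chen2022} and has four parts. First, the iterate and the target are both run along the heat flow, and their divergence is differentiated in time. Second, the posterior step is represented by a time-reversed diffusion. Third, the divergence is differentiated along the Fokker-Planck equation of that diffusion. Fourth, an LSI is established for every intermediate law of the target, following \citet{collet2008}. The two resulting differential inequalities are then integrated.

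Other Euclidean treatments also use a moving reference measure. \citet{klartag2024} study the forward contraction for general $\varphi$-divergences, and \citet{kook2025} prove hypercontractivity of the forward step. Both differentiate along the simultaneous heat flow and use functional inequalities for the smoothed targets. Closest to the present work, \citet{dugar2026} recover the Euclidean rate by duality. They prove a hypercontractivity lemma for time-dependent reference measures, each satisfying an LSI, and apply it to the forward and to the backward heat semigroup.

\begin{table}[t]
\centering
{\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
Source & Space & Flows of measures & LSI is needed for\\ \hline\hline
\citet{chen2022} & $\mathbb{R}^d$ & forward, backward & a family of measures\\ \hline
\citet{guan2025} & $\Ric\ge\kappa$ & forward, backward & a family of measures\\ \hline
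\citet{dugar2026} & $\mathbb{R}^d$ & forward, backward & a family of measures\\ \hline
Theorem~\ref{thm:main} & $\Ric\ge\kappa$ & none & $\pi^X$ only\\ \hline
\end{tabular}}
\caption{Ingredients of proofs of the contraction factor $(1+\alpha\tau)^{-2}$.}
\label{tab:compare}
\end{table}

The theorem itself involves just one target and one Markov kernel. This suggests a question:
\begin{center}
\emph{Can both contractions be obtained from a single computation with the fixed measure $\pi^X$?}
\end{center}
We show that they can; see Table~\ref{tab:compare}. Let $P$ be the heat operator at time $\eta$. We keep the time fixed and vary an exponent. The classical reverse local log-Sobolev inequality says exactly that
\[
U_p=\frac1p\log P(u^p)\qquad\text{satisfies}\qquad \partial_pU_p\ge\frac\tau2\|\grad U_p\|^2 .
\]
The LSI for $\pi^X$ then makes a suitable norm of $e^{U_p}$ monotone in $p$ (Lemma~\ref{lem:monotone}), and the two contractions are read off at $p\to0$ and $p=1$. None of the four parts above is needed, and we never integrate by parts on $M$. Beyond basic properties of Brownian motion, the only geometric result quoted in the proof is the gradient bound \eqref{eq:gradient}, which \citet{guan2025} also use. The few lines leading from it to the reverse inequality are included.

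The tools are classical. Differentiating a norm in its exponent to produce an entropy is due to \citet{gross1975} and underlies the Herbst argument. Combining this with a reverse log-Sobolev inequality is a known route to Wang's Harnack inequality; see, for example, \citet{arnaudon2009}. The computation with an affine exponent in Lemma~\ref{lem:monotone} is that of \citet{bobkov2001} for Hamilton-Jacobi equations. \citet[Theorem 4.7]{dugar2026} use that computation for the Hopf-Lax semigroup, in a two-sided estimate for the JKO scheme that has the same shape as ours. The passage from norm inequalities to entropy contraction goes back to \citet{ahlswede1976}; see also \citet{salez2026}. Our contribution is to use $U_p$ in place of a Hamilton-Jacobi flow, so that one function controls both steps of the sampler. We have not found this argument in the literature.

\section{Preliminaries}

As in \citet{guan2025}, $M$ is complete, connected and has no boundary, and $\Ric(v,v)\ge\kappa\|v\|^2$ for some $\kappa\in\mathbb{R}$ and all tangent vectors $v$. We write $\grad$ for the gradient and $dV_g$ for the volume measure. A measure and its density with respect to $dV_g$ share one symbol.

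\begin{definition}[KL divergence]
For probability measures $\rho\ll\pi$, put $H_\pi(\rho):=\int_M\log\frac{d\rho}{d\pi}\,d\rho$. If $\rho\not\ll\pi$, put $H_\pi(\rho):=\infty$.
\end{definition}

The functional $H_\pi$ is non-negative, and lower semicontinuous for convergence in total variation.

\begin{definition}[Log-Sobolev Inequality]
We say that $\pi$ satisfies $\alpha$-$\mathsf{LSI}$, where $\alpha>0$, if
\[
2\alpha H_\pi(\rho)\le J_\pi(\rho):=\int_M\Big\|\grad\log\frac{d\rho}{d\pi}\Big\|^2d\rho
\]
for every probability measure $\rho$ with a smooth positive density relative to $\pi$.
\end{definition}

\subsection{Curvature and Brownian Motion}

Let $B_t$ be Brownian motion on $M$, with generator $\frac12\Delta$ and transition density $\nu(t,x,y)>0$. Set
\[
P_tu(x):=\int_Mu(y)\,\nu(t,x,y)\,dV_g(y),\qquad P:=P_\eta .
\]
The Ricci lower bound ensures that $P_t1=1$. For bounded measurable $u$, the function $P_tu(x)$ is smooth on $(0,\infty)\times M$ and solves the heat equation. See \citet[Chapter 4]{hsu2002} for this background. Curvature enters our estimates through the following standard form of the condition $\Ric\ge\kappa$.

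\begin{fact}[Gradient bound; \citealp{renesse2005,bakry2014}]
For every bounded smooth $v$ and every $t>0$,
\begin{equation}\label{eq:gradient}
\|\grad P_tv\|\le e^{-\kappa t/2}P_t\|\grad v\| .
\end{equation}
\end{fact}

This bound is often stated for compactly supported $v$. To get the form above, apply it to $\chi_nv$, with cutoffs $0\le\chi_n\le1$ such that $\chi_n\to1$ and $\|\grad\chi_n\|\le1/n$. The left side converges by interior parabolic regularity.

We use \eqref{eq:gradient} through a well-known pointwise consequence, which does not involve the target; see \citet{bakry2006} and \citet[Section 5.5]{bakry2014}. Its usual proof is recalled in Appendix~\ref{app:reverse}.

\begin{lemma}[Reverse local LSI]\label{lem:reverse}
If $u>0$ is measurable and $\log u$ is bounded, then
\[
P(u\log u)-Pu\log Pu\ \ge\ \frac\tau2\,\frac{\|\grad Pu\|^2}{Pu}.
\]
\end{lemma}

\section{The Riemannian Proximal Sampler}

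Algorithm~\ref{alg:rps} is the Gibbs sampler for the joint density $\pi(x,y)=\pi^X(x)\nu(\eta,x,y)$, whose second marginal we call $\pi^Y$. Its two steps are the Manifold Brownian Increment (MBI) and Riemannian Heat-Kernel (RHK) oracles, both taken to be exact. Let $\rho_k^X$ and $\rho_k^Y$ be the laws of $x_k$ and $y_k$. We only need to know how each step acts on relative densities.

\begin{algorithm}[t]
\begin{algorithmic}
\FOR{$k=0,1,2,\dots$}
\STATE \textbf{Step 1 (MBI):} Draw $y_k$ with density $\nu(\eta,x_k,\cdot)$.
\STATE \textbf{Step 2 (RHK):} Draw $x_{k+1}$ with density $\pi^{X|Y}(\cdot\,|\,y_k)=\pi(\cdot,y_k)/\pi^Y(y_k)$.
\ENDFOR
\end{algorithmic}
\caption{Riemannian Proximal Sampler \citep{guan2025}}
\label{alg:rps}
\end{algorithm}

\paragraph{Step 1:} If $\rho_k^X=h\,\pi^X$, then $\rho_k^Y(y)=\int_Mh(x)\pi(x,y)\,dV_g(x)$. Thus
\begin{equation}\label{eq:step1}
\rho_k^Y=u\,\pi^Y,\qquad u(y)=\int_Mh(x)\,\pi^{X|Y}(x|y)\,dV_g(x).
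\end{equation}
Since $u$ is an average of $h$, the function $\log u$ is bounded whenever $\log h$ is.

\paragraph{Step 2:} If $\rho_k^Y=u\,\pi^Y$, then $\rho_{k+1}^X(x)=\int_Mu(y)\pi(x,y)\,dV_g(y)$. Thus
\begin{equation}\label{eq:step2}
\rho_{k+1}^X=(Pu)\,\pi^X .
\end{equation}

\section{High-Accuracy Convergence Rates}

\subsection{Rates under LSI}

The following is the main theorem of \citet[Section 4.1]{guan2025}, with its last clause corrected as explained in Section~\ref{sec:negative}. Appendix~\ref{app:main} contains the whole proof.

\begin{theorem}\label{thm:main}
Suppose that $\Ric\ge\kappa$ and that $\pi^X$ satisfies $\alpha$-$\mathsf{LSI}$. Then for every $\eta>0$, every initial law $\rho_0^X$ and every $k\ge0$,
\begin{equation}\label{eq:main}
H_{\pi^X}(\rho_k^X)\le\frac{H_{\pi^X}(\rho_0^X)}{(1+\alpha\tau)^{2k}},
\end{equation}
with $\tau$ as in \eqref{eq:tau}. In particular, $H_{\pi^X}(\rho_k^X)\le\lambda^{2k}H_{\pi^X}(\rho_0^X)$ holds with
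\begin{enumerate}
\item[(a)] $\lambda=\dfrac1{1+\eta\alpha}$, if the Ricci curvature is non-negative;
\item[(b)] $\lambda=\dfrac{\kappa}{\alpha(e^{\kappa\eta}-1)+\kappa}$, if $\kappa\ne0$;
\item[(c)] $\lambda=\dfrac1{1+(1-e^{-1})\eta\alpha}$, if $\kappa<0$ and $\eta\le1/|\kappa|$.
\end{enumerate}
\end{theorem}

For a fixed step size and finite initial divergence, accuracy $\varepsilon$ is therefore reached in $\mathcal{O}(\log(1/\varepsilon))$ iterations. The theorem rests on the next lemma, which is the only place where the LSI is used.

\begin{lemma}[Monotonicity in the exponent]\label{lem:monotone}
Under the assumptions of Theorem~\ref{thm:main}, let $u>0$ be measurable with $\log u$ bounded. For $p\in(0,1]$, put $q=1+\alpha\tau(1-p)$ and
\[
U_p=\frac1p\log P(u^p),\qquad
F(p)=\frac1q\log\int_Me^{qU_p}\,d\pi^X,\qquad
\mu_p=e^{q(U_p-F(p))}\,\pi^X,
\]
so that $\mu_p$ is a probability measure. Then
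\begin{equation}\label{eq:Fprime}
F'(p)=\int_M\partial_pU_p\,d\mu_p-\frac{\alpha\tau}{q^2}H_{\pi^X}(\mu_p)\ \ge\ 0 .
\end{equation}
\end{lemma}

We apply the lemma to $u=d\rho_k^Y/d\pi^Y$. The forward step then follows from $F(p)\le F(1)=0$, and the backward step is the inequality $F'(1)\ge0$.

\subsection{Small Steps in Negative Curvature}\label{sec:negative}

Parts (a) and (b) are exactly the two rates of \citet{guan2025}. For $\kappa<0$ and $\eta\le1/|\kappa|$, their theorem is printed with $\lambda=1/(1+\eta\alpha)$. Their proof (Appendix C.3 there) establishes $\eta/2\le\tau\le\eta$ in this range, which gives $\lambda=1/(1+\eta\alpha/2)$, and part (c) implies that bound. The printed bound cannot be proved, as the following result shows. Its proof is in Appendix~\ref{app:counter} and is independent of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:counter}
Let $M$ be the hyperbolic plane, so that $\kappa=-1$. For every $\eta>0$ and all sufficiently large $\alpha$, there are a target $\pi^X$ satisfying $\alpha$-$\mathsf{LSI}$ and an initial law $\rho_0^X$ such that
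\[
H_{\pi^X}(\rho_1^X)>\frac{H_{\pi^X}(\rho_0^X)}{(1+\eta\alpha)^2}.
\]
\end{proposition}

The correction changes the resulting iteration complexity only by an absolute constant factor.

\section{Conclusion}

Both contractions of the Riemannian Proximal Sampler follow from the monotonicity of one function of an exponent. The argument uses the heat kernel only through smoothness and Lemma~\ref{lem:reverse}. It therefore applies to the Gibbs sampler built from any other positive smoothing Markov kernel that satisfies the inequality of that lemma for some $\tau>0$. It would be useful to find such kernels that are easier to simulate than manifold Brownian motion.

\appendix

\section{Proof of Main Theorem}\label{app:main}

\subsection{The Reverse Local LSI}\label{app:reverse}

\begin{proof}[Proof of Lemma~\ref{lem:reverse}]
Start $B$ at $x$ and put $u_s=P_{\eta-s}u$ for $0\le s<\eta$. The martingale $N_s=u_s(B_s)=\mathbb{E}[u(B_\eta)\,|\,B_s]$ stays in a compact subset of $(0,\infty)$, and $d\langle N\rangle_s=\|\grad u_s\|^2(B_s)\,ds$. For $t<\eta$, Jensen's inequality and It\^o's formula give, at the point $x$,
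\[
P(u\log u)-Pu\log Pu\ \ge\ \mathbb{E}[N_t\log N_t]-N_0\log N_0
=\frac12\int_0^tP_s\Big(\frac{\|\grad u_s\|^2}{u_s}\Big)\,ds .
\]
By Cauchy-Schwarz, \eqref{eq:gradient} and the identity $P_su_s=Pu$,
\[
P_s\Big(\frac{\|\grad u_s\|^2}{u_s}\Big)\ \ge\ \frac{(P_s\|\grad u_s\|)^2}{P_su_s}\ \ge\ e^{\kappa s}\,\frac{\|\grad Pu\|^2}{Pu}.
\]
Integrate in $s$ and let $t\uparrow\eta$.
\end{proof}

\subsection{Monotonicity in the Exponent}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
Since $\log u$ is bounded, all the integrands and their $p$-derivatives are bounded on $M$, locally uniformly in $p>0$. We may therefore differentiate under the integral signs. Lemma~\ref{lem:reverse}, applied to $u^p$, gives
\begin{equation}\label{eq:HJ}
\partial_pU_p=\frac{P(u^p\log u^p)-P(u^p)\log P(u^p)}{p^2\,P(u^p)}\ \ge\ \frac\tau2\|\grad U_p\|^2 .
\end{equation}
Next, differentiate the identity $\int_Me^{q(U_p-F)}d\pi^X=1$. Since $q'=-\alpha\tau$ and $H_{\pi^X}(\mu_p)=q\int_M(U_p-F)\,d\mu_p$, we get the equality in \eqref{eq:Fprime}. Finally, $J_{\pi^X}(\mu_p)=q^2\int_M\|\grad U_p\|^2d\mu_p$. Hence \eqref{eq:HJ} and the LSI yield
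\[
F'(p)\ \ge\ \frac{\tau}{2q^2}\Big(J_{\pi^X}(\mu_p)-2\alpha H_{\pi^X}(\mu_p)\Big)\ \ge\ 0 . \qedhere
\]
\end{proof}

\subsection{Convergence under LSI}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By iteration, it is enough to prove \eqref{eq:main} for $k=1$ and $H_{\pi^X}(\rho_0^X)<\infty$. Write $\rho_0^X=h\,\pi^X$, and assume for now that $\log h$ is bounded. By \eqref{eq:step1}, Lemma~\ref{lem:monotone} applies to $u=d\rho_0^Y/d\pi^Y$. At $p=1$ we have $q=1$ and $e^{U_1}=Pu$, so \eqref{eq:step2} gives $F(1)=0$ and $\mu_1=\rho_1^X$.

\begin{enumerate}
\item \textbf{The forward step.}
Jensen's inequality gives $P\log u\le U_p$, and the lemma gives $F(p)\le F(1)=0$. Therefore
\begin{align*}
H_{\pi^Y}(\rho_0^Y)=\int_MP\log u\;d\rho_0^X
&\le\int_M\big(U_p-F(p)\big)\,d\rho_0^X\\
&=\frac{H_{\pi^X}(\rho_0^X)-H_{\mu_p}(\rho_0^X)}{q}
\le\frac{H_{\pi^X}(\rho_0^X)}{q}.
\end{align*}
Letting $p\downarrow0$, we obtain $(1+\alpha\tau)H_{\pi^Y}(\rho_0^Y)\le H_{\pi^X}(\rho_0^X)$.

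\item \textbf{The backward step.}
At $p=1$, \eqref{eq:Fprime} and the equality in \eqref{eq:HJ} read
\begin{align*}
0\le F'(1)&=\int_M\big(P(u\log u)-Pu\log Pu\big)\,d\pi^X-\alpha\tau H_{\pi^X}(\rho_1^X)\\
&=H_{\pi^Y}(\rho_0^Y)-(1+\alpha\tau)H_{\pi^X}(\rho_1^X).
\end{align*}
Together with the forward step, this proves \eqref{eq:main} for $k=1$.

\item \textbf{General initial laws.}
Let $h_n=\min\{n,\max\{h,1/n\}\}$, and let $\rho_{0,n}^X$ be the probability measure proportional to $h_n\pi^X$. We have $h_n\le1+h$ and $|h_n\log h_n|\le1+|h\log h|$. By dominated convergence, $\rho_{0,n}^X\to\rho_0^X$ in total variation and $H_{\pi^X}(\rho_{0,n}^X)\to H_{\pi^X}(\rho_0^X)$. Markov kernels do not increase total variation distance, so the laws after one iteration converge to $\rho_1^X$. The bound passes to the limit by lower semicontinuity of $H_{\pi^X}$.

\item \textbf{The three cases.}
For (a) take $\kappa=0$, and for (b) substitute \eqref{eq:tau}. For (c), note that $\tau=\eta\int_0^1e^{-|\kappa|\eta s}\,ds\ge(1-e^{-1})\eta$ when $|\kappa|\eta\le1$. \qedhere
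\end{enumerate}
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
We use the unit disc with metric $4|dz|^2/(1-|z|^2)^2$. In geodesic polar coordinates about the origin, $z=\tanh(r/2)e^{i\theta}$ and $dV_g=\sinh r\,dr\,d\theta$.

\begin{enumerate}
\item \textbf{The target.}
Take $f=(\alpha+1)r^2/2$. The eigenvalues of $\Hess(r^2/2)$ are $1$ and $r\coth r\ge1$, so $\Ric+\Hess f\ge\alpha g$. By the criterion of \citet{bakry1985}, this inequality on a complete manifold implies that $\pi^X\propto e^{-f}$ satisfies $\alpha$-$\mathsf{LSI}$.

\item \textbf{A harmonic test function.}
Let $\varphi(z)=2\operatorname{Re}z$. It is bounded and harmonic, has mean zero under $\pi^X$, and satisfies $\|\grad\varphi\|=1-|z|^2$. Thus $\varphi(B_t)$ is a bounded martingale, and
\[
P\varphi=\varphi,\qquad w:=P(\varphi^2)-\varphi^2=\int_0^\eta P_s\big(\|\grad\varphi\|^2\big)\,ds .
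\]
The function $w$ is bounded and continuous. Also $w(0)<\eta$, because $\|\grad\varphi\|<1$ away from the origin. Put $a=\int_M\varphi^2d\pi^X$ and $b=\int_Mw\,d\pi^X$. Substitute $r=s/\sqrt\alpha$ and use dominated convergence, noting that $\sqrt\alpha\sinh(s/\sqrt\alpha)\le\sinh s$ for $\alpha\ge1$. As $\alpha\to\infty$, this gives
\[
b\to w(0),\qquad
\alpha a\to\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^\infty s^3\cos^2\theta\;e^{-s^2/2}\,ds\,d\theta=1 .
\]
Hence $b/a<\eta\alpha$ for all large $\alpha$. Fix such an $\alpha$.

\item \textbf{One iteration.}
Let $(X,Y)\sim\pi$ and $\psi(y)=\mathbb{E}[\varphi(X)\,|\,Y=y]$. Since $P\varphi=\varphi$ and $\mathbb{E}[\varphi(Y)^2]=a+b$, Cauchy-Schwarz gives
\begin{align*}
a&=\mathbb{E}[\varphi(X)\varphi(Y)]=\mathbb{E}[\psi(Y)\varphi(Y)]\le\sqrt{a+b}\;\|\psi\|_{L^2(\pi^Y)},\\
\|\psi\|_{L^2(\pi^Y)}^2&=\mathbb{E}[\varphi(X)\psi(Y)]=\mathbb{E}[\varphi(X)P\psi(X)]\le\sqrt a\;\|P\psi\|_{L^2(\pi^X)} .
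\end{align*}
For small $\delta>0$, take $\rho_0^X=(1+\delta\varphi)\pi^X$. Then $\rho_1^X=(1+\delta P\psi)\pi^X$ by \eqref{eq:step1} and \eqref{eq:step2}. For any bounded $\chi$ of mean zero, Taylor's formula gives $H_{\pi^X}((1+\delta\chi)\pi^X)=\frac{\delta^2}2\|\chi\|_{L^2(\pi^X)}^2+\mathcal{O}(\delta^3)$. Consequently
\[
\lim_{\delta\downarrow0}\frac{H_{\pi^X}(\rho_1^X)}{H_{\pi^X}(\rho_0^X)}
=\frac{\|P\psi\|_{L^2(\pi^X)}^2}{a}
\ge\Big(\frac a{a+b}\Big)^2>\frac1{(1+\eta\alpha)^2},
\]
and every sufficiently small $\delta$ gives the required initial law. \qedhere
\end{enumerate}
\end{proof}

\end{document}
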